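# Limits of the lifted reformulation of complementarity constraints: a lower bound for non-simplicial cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Componentwise complementarity constraints can be lifted to equalities in such a way that the Lagrange system is *CD*-regular at every nondegenerate solution. We determine for which pointed solid convex cones this is possible. We allow any number of auxiliary variables and any full-rank equality constraints with semismooth derivative whose solution set projects openly onto the complementarity set at the origin. A lifting that is regular for all strictly complementary multipliers exists if, and only if, the cone is simplicial. For every other cone, regularity for all multipliers within a factor $\kappa$ of a reference multiplier forces the generalized reduced Hessian at the reference multiplier to have condition number at least $c\kappa$. The constant $c$ is absolute for second-order and semidefinite cones. For second-order cones we construct liftings with condition number $O(\kappa^4)$. For the natural spectral lifting of $n\times n$ semidefinite complementarity, regularity is lost at $\kappa=1+2\pi/(\ln n+O(1))$.

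**Keywords:** complementarity constraints; lifting; semismooth SQP; *CD*-regularity; second-order sufficiency; simplicial cone

**AMS Subject Classification:** 90C33; 90C55; 90C22; 65K05

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad G(x)\in K,\quad H(x)\in K^*,\quad \langle G(x),H(x)\rangle=0,\tag{1}$$

where $K$ is a closed convex pointed cone with nonempty interior in an $m$-dimensional Euclidean space $E$, and $K^*$ is its dual cone. For $K=\mathbb R^m_+$, this is a mathematical program with complementarity constraints (MPCC). For semidefinite and second-order cones, see [4,7,18].

Stein [17] proposed to turn the constraints of an MPCC into equalities by means of an auxiliary variable $y$. Izmailov, Pogosyan and Solodov [8,9] developed the variant

$$(\min\{0,y\})^2=G(x),\qquad(\max\{0,y\})^2=H(x).\tag{2}$$

Larger exponents destroy second-order sufficiency at biactive points [9, Remark 4]. With exponent 2, the Klatte–Tammer second-order condition [10] holds for the lifted problem under MPCC linear independence, upper-level strict complementarity and MPCC second-order sufficiency. The lifted Lagrange system is then *CD*-regular, and semismooth sequential quadratic programming (SQP) converges locally superlinearly [9, Theorem 3.1].

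We ask how far this mechanism extends. Formula (2) makes sense for second-order and semidefinite cones when applied to eigenvalues, and one could also design other liftings with many more variables. Section 2 shows that, within the smoothness framework of [9], no lifting has the regularity property of (2) unless $K$ is *simplicial*, that is, generated by a basis. This follows from a lower bound: to be regular over a range $\kappa$ of multipliers, a lifting must have condition number at least $c\kappa$ even at the reference multiplier. For (2), this number equals 1 whatever the range.

Section 3 shows that for second-order cones every bounded range can be covered with condition number $O(\kappa^4)$. The optimal growth is thus polynomial, although we do not determine its exponent. Section 4 computes the asymptotically exact range of the spectral version of (2) for semidefinite cones. All these results concern regularity and nonsingularity of the SQP iteration matrix. They do not exclude fast convergence of modified methods.

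The closest general study of liftings is by Levin, Kileel and Boumal [11]. They characterize the smooth parametrizations that map local minimizers to local minimizers, and first- or second-order critical points to stationary points. Squared variables for the convex constraint $G(x)\succeq0$ are analysed in [5,13], and an obstruction to linear independence for smooth slack representations of the exponential cone appears in [12]. The obstruction found here persists when linear independence holds and local minimizers correspond exactly.

On the geometric side, Németh and Németh [15] relate lattice cones to subadditivity of pairs of retractions that sum to the identity. Our argument also uses subadditivity, but it holds only approximately, and our mappings are defined on an arbitrary auxiliary space and satisfy no such sum identity. The logarithm in Section 4 comes from classical estimates for the matrix absolute value and triangular truncation [1,3,14]. The Fourier and Hilbert-matrix arguments used there are standard in that literature.

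Our notation is as follows. The symbol $\preceq$ denotes the order induced by $K$, $K^*$ or $K^*\times K$, according to context, and $t_+=\max\{0,t\}$. For a function $g$ with locally Lipschitz gradient, $\partial^2g(x)$ is the Clarke generalized Jacobian of $\nabla g$ at $x$. We use its convexity, compactness and upper semicontinuity, and the mean value theorem [2, Section 2.6]. Semismoothness is defined as in [9], and includes directional differentiability.

The second-order cone is $\{(t,w)\in\mathbb R\times\mathbb R^{m-1}\mid t\ge|w|\}$, with twice the standard inner product and with identity element $(1,0)$. Symmetric matrices carry the trace inner product.

## 2. Regular liftings

In this section we associate a homogeneous mapping with each lifting, and then derive the lower bound from its convexity properties.

### 2.1 Preliminaries

Set
$$\mathcal C=\{(u,v)\in K\times K^*\mid\langle u,v\rangle=0\},\qquad\Omega=\operatorname{int}(K^*\times K).$$
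A *lifting* is a mapping $h$ into $\mathbb R^l$, defined for $x=(z,y)$ near the origin of $(E\times E)\times\mathbb R^p$, with the following properties. The integers $p$ and $l$ are arbitrary.

* **(L1)** $h(0)=0$, the derivative $h'$ is Lipschitz near $0$ and semismooth at $0$, and $\operatorname{rank}h'(0)=l$.
* **(L2)** The projection $(z,y)\mapsto z$ maps $h^{-1}(0)$ into $\mathcal C$, and maps each neighbourhood of $0$ in $h^{-1}(0)$ onto a neighbourhood of $0$ in $\mathcal C$.

The constraints of (1) are then replaced by $h((G(x),H(x)),y)=0$. Condition (L1) is the setting of [9, Theorem 2.1]. The openness in (L2) is the property that makes lifted local minimizers project to local minimizers; cf. [11, Theorem 2.3].

It will suffice to consider the test problems
$$\min\langle\mu,z\rangle\quad\text{s.t.}\quad z\in\mathcal C,\qquad\mu\in\Omega.\tag{3}$$
Their unique solution $z=0$ satisfies the counterparts of all the assumptions of [9, Theorem 3.1]. Indeed, $(G,H)$ is the identity mapping, the multiplier $\mu$ is interior, and the subspace in the second-order condition is $\{0\}$.

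The lifted version of (3) has the solution $x=0$, with a unique Lagrange multiplier $\lambda_\mu$. Put
$$L_\mu(x)=\langle\mu,z\rangle+\langle\lambda_\mu,h(x)\rangle,\qquad T=\ker h'(0).$$
The iteration matrices of semismooth SQP at $(x,\lambda_\mu)$ are
$$\begin{pmatrix}W&h'(x)^{\mathrm T}\\h'(x)&0\end{pmatrix},\qquad W\in\partial^2L_\mu(x).\tag{4}$$
We call the lifting *regular at $\mu$* if all these matrices are nonsingular for $x=0$. This is the *CD*-regularity condition [9, (11), (12)].

Let $\alpha_\mu$ and $\beta_\mu$ be the minimum and maximum of $\langle W\xi,\xi\rangle$ over $W\in\partial^2L_\mu(0)$ and unit vectors $\xi\in T$. The second-order sufficient condition [9, (13)] reads $\alpha_\mu>0$.

**LEMMA 1** *Let $g$ have a Lipschitz gradient near $\bar x$, and let $g(\bar x+\xi)\ge g(\bar x)+o(\|\xi\|^2)$ for $\xi\in T$. Then some $W\in\partial^2g(\bar x)$ is positive semidefinite on $T$.*

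*Proof* Fix $\varepsilon>0$. The function $g(\bar x+\xi)+\varepsilon\|\xi\|^2$ has a strict local minimum on $T$ at $0$. Replacing $g$ by its mollifications $g_\tau$, we obtain local minimizers $\xi_\tau\to0$, and $g_\tau''(\bar x+\xi_\tau)+2\varepsilon I$ is positive semidefinite on $T$. The matrices $g_\tau''(\bar x+\xi_\tau)$ are averages of Hessians of $g$ at points approaching $\bar x$, so their accumulation points belong to $\partial^2g(\bar x)$. Now let $\varepsilon\to0$. ∎

**PROPOSITION 1** *For every lifting there is a continuous mapping $\psi:T\to\mathcal C$, positively homogeneous of degree two, such that*
$$L_\mu(\xi)=\langle\mu,\psi(\xi)\rangle+o(\|\xi\|^2),\qquad\xi\in T,\ \mu\in\Omega.\tag{5}$$
*The lifting is regular at $\mu$ if, and only if, $\alpha_\mu>0$. In this case $\psi(T)=\mathcal C$, the function $\langle\mu,\psi\rangle$ is convex, and*
$$\alpha_\mu\|\xi\|^2\le2\langle\mu,\psi(\xi)\rangle\le\beta_\mu\|\xi\|^2.\tag{6}$$

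*Proof* The multiplier $\lambda_\mu$ is linear in $\mu$. Hence $L_\mu=\langle\mu,\Psi\rangle$, where $\Psi(x)=z+Ah(x)$ with a linear operator $A$. Since $\Omega$ is open, stationarity gives $\Psi'(0)=0$.

The derivative $\Psi'$ is Lipschitz and directionally differentiable at $0$, so it differs from a continuous positively homogeneous mapping by $o(\|x\|)$. Integration yields $\Psi(x)=\psi(x)+o(\|x\|^2)$, with $\psi$ continuous and homogeneous of degree two. For $\xi\in T$ there are zeros $x_t=t\xi+o(t)$ of $h$, and $\Psi(x_t)\in\mathcal C$. Thus $\psi(\xi)\in\mathcal C$.

In particular $\langle\mu,\psi\rangle\ge0$ on $T$. By Lemma 1, some element of $\partial^2L_\mu(0)$ is positive semidefinite on $T$. At $x=0$, the matrix (4) is nonsingular exactly when the quadratic form of $W$ is nondegenerate on $T$. Since $\partial^2L_\mu(0)$ is convex and compact, regularity is equivalent to $\alpha_\mu>0$.

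Suppose $\alpha_\mu>0$. For $x$ near $0$, the forms in $\partial^2L_\mu(x)$ lie between $\alpha_\mu-o(1)$ and $\beta_\mu+o(1)$ on the unit sphere of $T$. The mean value theorem and (5) give convexity and (6).

Finally, let $z\in\mathcal C\setminus\{0\}$. By (L2), $h$ has zeros $x_t=(t^2z,y_t)\to0$ as $t\to0+$. Along a sequence, $x_t/\|x_t\|\to\zeta\in T$ and $t^2z/\|x_t\|^2\to\psi(\zeta)$. Since $\psi(\zeta)\ne0$ by (6), it is a positive multiple of $z$. ∎

### 2.2 The lower bound

Fix $e\in\operatorname{int}K$ and $e^*\in\operatorname{int}K^*$, and put $\bar\mu=(e^*,e)$. For second-order and semidefinite cones, $e=e^*$ will always be the identity element. Given $\kappa\ge1$, we call a lifting *$\kappa$-regular* if it is regular at every point of
$$\Omega_\kappa=\{\mu\mid\bar\mu\preceq\mu\preceq\kappa\bar\mu\}.$$
Its *condition number* is $\chi=\beta_{\bar\mu}/\alpha_{\bar\mu}$, which involves only the single test problem with $\mu=\bar\mu$. For the orthant and $e=e^*=(1,\dots,1)$, the lifting (2) is $\kappa$-regular for all $\kappa$, with $\chi=1$.

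The next lemma provides a finite family of extreme rays, any one of which can be omitted without losing an interior point.

**LEMMA 2** *If $K$ is not simplicial, there exist $q\ge3$, $\gamma\in(0,1)$, vectors $r_1,\dots,r_q,b\in K$ and vectors $a_1,\dots,a_q,v^0\in K^*$ with the following properties.*

*(i) For all $i\ne j$,*
$$\langle e^*,r_j\rangle=\langle e,v^0\rangle=1,\quad\langle a_j,r_j\rangle=\langle b,v^0\rangle=0,\quad a_j\preceq e^*,\quad b\preceq e,\quad a_i+a_j\succeq\gamma e^*.$$

*(ii) If $\tilde r_1,\dots,\tilde r_q\in K$ satisfy $\langle e^*,\tilde r_j\rangle=1$ and $\langle a_j,\tilde r_j\rangle\le\gamma^2$, then for every $j$*
$$\gamma\tilde r_j\preceq e,\qquad\langle\tilde r_j,v^0\rangle\ge\gamma,\qquad b+\sum_{i\ne j}\tilde r_i\succeq\gamma e.$$

*For second-order cones with $m\ge3$ and semidefinite cones of order $n\ge2$, one can take $q=3$ and $\gamma=1/8$.*

*Proof* Let $\mathcal R$ be the set of exposed points of the compact base $\{r\in K\mid\langle e^*,r\rangle=1\}$. By Straszewicz's theorem [16, Theorem 18.6], the base is the closed convex hull of $\mathcal R$. Hence $\mathcal R$ spans $E$ and is linearly dependent.

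Let $\mathcal R_1$ consist of the elements that occur in some linear relation, and let $\mathcal R_0=\mathcal R\setminus\mathcal R_1$. Then $\mathcal R_0$ is finite and $E=\operatorname{span}\mathcal R_0\oplus\operatorname{span}\mathcal R_1$. Choose a basis of $\operatorname{span}\mathcal R_1$ in $\mathcal R_1$, and for each basis element adjoin the elements of a relation involving it. This gives distinct $r_1,\dots,r_q$, any $q-1$ of which span $\operatorname{span}\mathcal R_1$.

Let $a_j\in K^*$, $a_j\preceq e^*$, vanish on the base only at $r_j$. Let $b\preceq e$ be a small positive multiple of the sum of $\mathcal R_0$. Let $v^0$ vanish on $\mathcal R_0$ and equal a positive constant on $\mathcal R_1$, normalized by $\langle e,v^0\rangle=1$. Then $v^0\in K^*$, $a_i+a_j\in\operatorname{int}K^*$ and $b+\sum_{i\ne j}r_i\in\operatorname{int}K$. As $\gamma\to0$, the set of admissible $\tilde r_j$ shrinks to $r_j$. Hence every small $\gamma$ works.

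For the semidefinite cone, let $\Pi$ be the projector onto a plane, and let $r_1,r_2,r_3$ be projectors onto lines in this plane at mutual angles $\pi/3$. For the second-order cone, let $\Pi=e$ and $r_j=(1,\nu_j)/2$, with three unit vectors $\nu_j$ summing to zero. In both cases $r_1+r_2+r_3=\frac32\Pi$. Put
$$a_j=e-r_j,\qquad b=e-\Pi,\qquad v^0=\Pi/2.$$
Then $a_i+a_j\succeq e/2$ and $b+r_i+r_j\succeq e/2$ for $i\ne j$.

For every extreme point $r$ of the base, the spectral norm of $r-r_j$ equals $\langle a_j,r\rangle^{1/2}$. By Jensen's inequality, $\tilde r_j-r_j$ has spectral norm at most $1/8$. Also $\tilde r_j\preceq e$ and $\langle\tilde r_j,v^0\rangle\ge(1-\gamma^2)/2$. This gives (ii). ∎

**THEOREM 2.1** *Let $K$ be non-simplicial. There exists $c>0$, depending only on $K$, $e$ and $e^*$, such that for every $\kappa\ge1$, every $\kappa$-regular lifting satisfies*
$$\chi\ge c\kappa.$$
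*For second-order cones with $m\ge3$ and semidefinite cones of order $n\ge2$, the constant $c$ is absolute.*

*Proof* In this proof, $\lesssim$ hides constants depending only on $q$ and $\gamma$ from Lemma 2. Since $\chi\ge1$, we may assume that $\kappa$ is so large that $\eta=(\kappa-1)^{-1/2}<\gamma$.

Write $\psi=(u,v)$. For $0\preceq a\preceq e^*$ and $0\preceq r\preceq e$, define the following functions on $T$:
$$P_a=\langle a,u\rangle^{1/2},\quad Q_r=\langle r,v\rangle^{1/2},\quad P=P_{e^*},\quad Q=Q_e,\quad N=(P^2+Q^2)^{1/2}.$$
The square root of a nonnegative convex function that is homogeneous of degree two is a gauge, and hence is subadditive. By Proposition 1, this applies to $N$. It also applies to $(P_a^2+\eta^2N^2)^{1/2}$, because $\bar\mu+(\kappa-1)(a,0)\in\Omega_\kappa$. Consequently,
$$P_a\Big(\sum_i\zeta_i\Big)\le\sum_i\big(P_a(\zeta_i)+\eta N(\zeta_i)\big),\tag{7}$$
and the same inequality holds for $Q_r$. Moreover, (6) gives
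$$N(-\xi)\le\sqrt\chi\,N(\xi).\tag{8}$$

Choose $\xi_0,\dots,\xi_q\in T$ with $\psi(\xi_0)=(0,v^0)$ and $\psi(\xi_j)=(r_j,0)$ for $j\ge1$. All these vectors have $N=1$. The continuous function $P(\xi_0+s\xi_j)/(1+s)$ vanishes at $s=0$ and tends to 1 as $s\to\infty$. Hence there are $s_j>0$ such that
$$w_j=\xi_0+s_j\xi_j\quad\text{satisfies}\quad P(w_j)=\eta(1+s_j)/\gamma.\tag{9}$$
By (7), $P_{a_j}(w_j)\le\eta(1+s_j)$. Therefore Lemma 2(ii) applies to $\tilde r_j=u(w_j)/P(w_j)^2$. Complementarity of $u(w_j)$ and $v(w_j)$ gives
$$Q_{\gamma\tilde r_j}(w_j)=0.\tag{10}$$

Renumber so that $s_q$ is the largest of the $s_j$, and put $S=1+s_q$. For nonempty $J\subset\{1,\dots,q\}$, set
$$w_J=\xi_0+\sum_{j\in J}s_j\xi_j,$$
so that $N(w_J)\le qS$. We claim that
$$P(w_J)\lesssim\eta S.\tag{11}$$
For singletons this is (9). Otherwise, take distinct $i,j\in J$. Since $w_J=w_{J\setminus\{i\}}+s_i\xi_i$ and $P_{a_i}(\xi_i)=0$, induction and (7) give $P_{a_i}(w_J)\lesssim\eta S$. The same holds for $a_j$. As $\gamma P^2\le P_{a_i}^2+P_{a_j}^2$, the claim follows.

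Since $v(\xi_i)=0$ for $i\ge1$ and $Q_b(\xi_0)=0$, relations (7) and (10) also give
$$Q_b(w_J)\lesssim\eta S,\qquad Q_{\gamma\tilde r_j}(w_J)\lesssim\eta S\quad(j\in J).$$
By Lemma 2(ii), $\gamma^2Q^2\le Q_b^2+\sum_{j<q}Q_{\gamma\tilde r_j}^2$. Together with (11), this shows that $N(w_J)\lesssim\eta S$ for both $J=\{1,\dots,q-1\}$ and $J=\{1,\dots,q\}$. These two vectors differ by $s_q\xi_q$, so (8) yields
$$s_q=N(s_q\xi_q)\lesssim\sqrt\chi\,\eta S,\qquad N(-s_q\xi_q)\lesssim\sqrt\chi\,\eta S.$$

Finally, apply (7) and (10) to $\xi_0=w_q-s_q\xi_q$:
$$\gamma\le Q_{\gamma\tilde r_q}(\xi_0)\le(1+\eta)N(-s_q\xi_q)+\eta S\lesssim\sqrt\chi\,\eta S.$$
Thus $S=1+s_q\lesssim\sqrt\chi\,\eta S$, that is, $\kappa-1\lesssim\chi$. ∎

*Remark 1* An invertible linear change of the auxiliary variables turns a $\kappa$-regular lifting into another one. The bound therefore cannot be avoided by rescaling.

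**THEOREM 2.2** *A lifting that is regular at every $\mu\in\Omega$ exists if, and only if, $K$ is simplicial.*

*If $K$ is not simplicial and a lifting is regular at some point of $\Omega$, then for all $\mu$ in a nonempty open subset of $\Omega$ the following holds: every neighbourhood of $0$ contains a point $x\ne0$ at which one of the matrices (4) is singular.*

*Proof* For simplicial $K$, use (2) in the coordinates of a generating basis and its dual basis. The converse follows from Theorem 2.1 by letting $\kappa\to\infty$.

For the second assertion, take the given point as $\bar\mu$. The proof of Theorem 2.1 used only regularity at $\bar\mu$ and convexity of $\langle\mu,\psi\rangle$ for $\mu\in\Omega_\kappa$. Hence $\langle\mu,\psi\rangle$ is nonconvex for some $\mu\in\Omega$, and this is an open condition on $\mu$.

Fix such a $\mu$, and suppose that all the matrices (4) are nonsingular on a small punctured ball around $0$. Since $\partial^2L_\mu$ is upper semicontinuous with compact convex values, and the punctured ball is connected, these matrices all have the same inertia. Consequently, either every $W$ in question is positive definite on the corresponding $\ker h'(x)$, or none is.

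Since $\psi$ vanishes on $T$ only at $0$, (5) shows that $L_\mu-\varepsilon\|\cdot\|^2$ has a strict local minimum on $T$ at $0$ for some $\varepsilon>0$. Adding small nonzero linear functions on $T$ produces local minimizers $x\ne0$ arbitrarily close to $0$. By Lemma 1, some $W\in\partial^2L_\mu(x)$ is at least $2\varepsilon I$ on $T$. For small $x$ it is therefore positive definite on $\ker h'(x)$.

So the first alternative holds, and all $W\in\partial^2L_\mu(x)$ are at least $-o(1)I$ on $T$ as $0\ne x\to0$. The mean value theorem and (5) now make $\langle\mu,\psi\rangle$ convex, a contradiction. ∎

## 3. A lifting for the second-order cone

In this section and the next, liftings have the explicit form
$$h(z,y)=\psi(y)-z,\tag{12}$$
where $\psi:E\to\mathcal C$ is a bijection that is positively homogeneous of degree two and has a Lipschitz derivative. Then $\psi'$ is semismooth at $0$ by Euler's identity, and (L2) holds because $\|\psi(y)\|/\|y\|^2$ is bounded away from zero. Moreover, $L_\mu(z,y)=\langle\mu,\psi(y)\rangle$, so regularity at $\mu$ means strong convexity of this function of $y$.

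**THEOREM 3.1** *There is an absolute constant $C$ such that, for every second-order cone with $m\ge3$ and every $\kappa\ge1$, some lifting of the form (12) is $\kappa$-regular and has $\chi\le C\kappa^4$.*

The construction confines the points where both components of $\psi$ are nonzero to a thin layer around $K$. A large convex term then dominates the errors made in that layer.

*Proof* For $y=(t,w)$ with $w\ne0$, put
$$\rho=|w|,\qquad\nu=w/\rho,\qquad\sigma=1-t/\rho,\qquad c_\pm=(1,\pm\nu)/2.$$
On the positive and negative $t$-axes, we read $\sigma$ as $-\infty$ and $+\infty$, respectively. All mappings below are extended to $w=0$ by continuity. Define
$$y^2=(t^2+\rho^2,2tw),\qquad y_+^2=(t+\rho)_+^2c_++(t-\rho)_+^2c_-,\qquad y_-^2=y^2-y_+^2,$$
$$V(y)=\int_{-1}^1(\rho\tau-t)_+^2\,(1,-\tau\nu)\,d\tau.$$

For $b\in K$, the quadratic function $\langle b,y^2\rangle$ is nonnegative, and hence convex. The function $\langle b,V\rangle$ is convex as well. For $m=4$ this follows from
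$$V(y)=\frac1{2\pi}\int_{S^2}(\omega\cdot w-t)_+^2\,(1,-\omega)\,d\omega.$$
For other $m$, its restriction to a line involves only three vectors of $\mathbb R^{m-1}$, which can be placed isometrically in $\mathbb R^3$. The same reduction bounds its second derivatives along lines independently of $m$, so $V'$ is Lipschitz. Direct integration gives
$$V(y)=\begin{cases}0,&\sigma\le0,\\[2pt]\rho^2\big[\tfrac1{12}\sigma^4c_++\big(\tfrac23\sigma^3-\tfrac1{12}\sigma^4\big)c_-\big],&0\le\sigma\le2,\\[2pt]\big(2t^2+\tfrac23\rho^2,\ \tfrac43tw\big),&\sigma\ge2.\end{cases}$$

Fix a smooth nonincreasing function $\theta$ that equals 1 on $(-\infty,1]$, equals 0 on $[2,\infty)$, and takes values in $(0,1)$ in between. For $0<\delta\le1/4$, define $\psi=(u,v)$ by
$$u=\theta(\sigma/\delta)\,y_+^2,\qquad v=\delta^{-1}y_-^2+\delta^{-4}(V-R),\qquad R=\tfrac1{12}\,\theta\big(\sigma/(2\delta)\big)\,\rho^2\sigma_+^4\,c_+.$$
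This mapping is homogeneous of degree two. It is continuously differentiable, and it has bounded second derivatives off the surfaces $\sigma=0$ and $\sigma=2$. Hence $\psi'$ is Lipschitz.

*Bijectivity.* The region $\sigma\le0$, together with the origin, is $K$. There $\psi(y)=(y^2,0)$ is a bijection onto $K\times\{0\}$.

For $0<\sigma<2\delta$ we have $\psi=(u_1c_+,v_2c_-)$, where
$$u_1=\rho^2\theta(\sigma/\delta)(2-\sigma)^2,\qquad v_2=\rho^2\big[\delta^{-1}\sigma^2+\delta^{-4}\big(\tfrac23\sigma^3-\tfrac1{12}\sigma^4\big)\big].$$
The ratio $v_2/u_1$ increases strictly from $0$ to $\infty$. So this region is mapped bijectively onto the complementary pairs with both components nonzero.

For $\sigma\ge2\delta$ we have $u=0$ and $v=v_1c_++v_2c_-$. To obtain a bijection onto $\{0\}\times(K\setminus\{0\})$, it suffices to show that $v_1/v_2$ increases strictly from 0 to 1 with $\sigma$. On $[2\delta,2]$, the quantity $v_1/(\rho^2\sigma^4)$ is nondecreasing and vanishes only at $2\delta$, while $v_2/(\rho^2\sigma^4)$ is positive and strictly decreasing. For $\sigma\ge2$, the ratio $(v_2-v_1)/(v_2+v_1)$ is a positive constant times $r/(Ar^2+B)$, where $r=\sigma-1\ge1$ and
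$$A=\delta^{-1}+2\delta^{-4}>B=\delta^{-1}+\tfrac23\delta^{-4}.$$
It decreases strictly to zero, as required.

*Convexity.* Let primes denote derivatives along a direction $d\in E$. The functions $D=\langle e,y_-^2\rangle=\operatorname{dist}(y,K)^2$ and $Z=\langle e,V\rangle$ are convex. Off the two surfaces, set
$$\Gamma=2\|d\|^2+\delta^{-1}D''+\delta^{-4}Z''.$$
From now on $\lesssim$ hides absolute constants. In particular, $\Gamma\lesssim\delta^{-4}\|d\|^2$.

For $0\preceq a,b\preceq e$, let $g_{a,b}=\langle a,u\rangle+\langle b,v\rangle$. We claim that, with an absolute constant $C_0\ge2$,
$$g_{a,b}''\ge-C_0\delta\Gamma,\qquad|g_{e,e}''-\Gamma|\le C_0\delta\Gamma.\tag{13}$$
For $\sigma<0$ this is immediate. For $\sigma>2$ we have $y_-^2=y^2$ and $u=R=0$. Thus $g_{a,b}''\ge0$ and $\Gamma-g_{e,e}''=2\|d\|^2=D''\le\delta\Gamma$.

Let $0<\sigma<2$. By homogeneity we may compute at a point with $\rho=1$, where
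$$\rho''=|\nu'|^2,\qquad\nu''=-2\rho'\nu'-|\nu'|^2\nu,\qquad\sigma''=(1-\sigma)|\nu'|^2-2\rho'\sigma'.$$
Consider $F=\rho^2\varphi(\sigma)\ell$, where $\ell=\langle a,c_\pm\rangle=a_0\pm\bar a\cdot\nu$ for $a=(a_0,\bar a)$. With dots denoting derivatives of $\varphi$,
$$\begin{aligned}F''={}&\ell\big[2\varphi\rho'^2+2\dot\varphi\rho'\sigma'+\ddot\varphi\sigma'^2+(2\varphi+(1-\sigma)\dot\varphi)|\nu'|^2\big]\\&+2(\varphi\rho'+\dot\varphi\sigma')\ell'-\varphi(\ell-a_0)|\nu'|^2.\end{aligned}\tag{14}$$
Here $0\le\ell\le1$, $|\ell-a_0|\le1$ and $|\ell'|\le|\nu'|$. Since $D=\rho^2\sigma^2$ and $Z=\frac23\rho^2\sigma^3$, formula (14) gives
$$D''\ge2\sigma|\nu'|^2,\qquad\sigma^3\rho'^2+\sigma\sigma'^2+\sigma^2|\nu'|^2\lesssim Z''.$$
The second estimate uses positive definiteness of the form $2X^2+6XY+6Y^2$.

Comparing terms in (14), we obtain two consequences. First,
$$|F''|\lesssim MZ''\quad\text{if}\quad|\varphi^{(i)}(\sigma)|\le M\sigma^{3-i},\quad i=0,1,2.\tag{15}$$
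Second, since $y_-^2=\rho^2\sigma^2c_-$,
$$\big|\langle a,y_-^2\rangle''-\langle a,c_-\rangle D''\big|\lesssim\sqrt{D''Z''}\le\delta^{5/2}\Gamma.\tag{16}$$

Now write
$$g_{a,b}=\langle a,y^2\rangle+\delta^{-1}\langle b,y_-^2\rangle+\delta^{-4}\langle b,V\rangle-\big[\langle a,y_-^2\rangle+\langle a,U\rangle+\delta^{-4}\langle b,R\rangle\big],$$
where $U=(1-\theta(\sigma/\delta))\rho^2(2-\sigma)^2c_+$. The mapping $U$ vanishes for $\sigma\le\delta$, and (15) applies to it with $M\lesssim\delta^{-3}$. The mapping $R$ vanishes for $\sigma\ge4\delta$, and (15) applies to it with $M\lesssim\delta$. Together with (16), this shows that the bracket has second derivative $O(\delta\Gamma)$.

Of the three other terms, the first and third are convex. By (16), the second has second derivative at least $-O(\delta^{3/2}\Gamma)$. For $a=b=e$, the second derivatives of these three terms sum to exactly $\Gamma$. This proves (13).

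Take $\delta=1/(2C_0\kappa)$. Every $\mu\in\Omega_\kappa$ has the form $(e,e)+(\kappa-1)(a,b)$ with $0\preceq a,b\preceq e$. By (13), almost everywhere,
$$\langle\mu,\psi\rangle''\ge(1-C_0\kappa\delta)\Gamma\ge\|d\|^2,\qquad\langle\bar\mu,\psi\rangle''\lesssim\kappa^4\|d\|^2.$$
Both assertions follow. ∎

## 4. The spectral lifting for the semidefinite cone

Let $K$ be the cone of positive semidefinite $n\times n$ matrices. The direct analogue of (2) is (12) with
$$\psi(Y)=(Y_+^2,Y_-^2),\tag{17}$$
where $Y_+$ and $Y_-$ are the positive and negative parts of the symmetric matrix $Y$. This lifting has $\chi=1$. Let $\kappa_n$ be the supremum of those $\kappa$ for which it is $\kappa$-regular. Theorem 2.1 bounds $\kappa_n$ by an absolute constant for $n\ge2$. We now find its asymptotic value.

**THEOREM 4.1** *As $n\to\infty$,*
$$\kappa_n=1+\frac{2\pi}{\ln n+O(1)}.$$
*Moreover, for $n\ge2$ and $\kappa>\kappa_n$ there exist $\mu\in\Omega_\kappa$ and a nonsingular $Y$ such that, at all points $(z,tY)$ with $t>0$, the lifted problem is smooth and its unique iteration matrix (4) is singular.*

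*Proof* For $\mu=(A,B)$, put $M=(A+B)/2$, $\Delta=(A-B)/2$ and $\phi(t)=t|t|$. Then
$$g(Y)=\langle\mu,\psi(Y)\rangle=\operatorname{tr}(MY^2)+\operatorname{tr}(\Delta\phi(Y)).$$
Let $Y$ be nonsingular, and work in a basis in which $Y=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. By the Daleckii–Krein formula [6, Section 6.6], the second derivative along a symmetric matrix $X$ with columns $x_j$ is given by
$$\tfrac12g''=\operatorname{tr}(MX^2)+\sum_jx_j^{\mathrm T}(\Delta\circ S_j)x_j,\qquad(S_j)_{ik}=\phi[\lambda_i,\lambda_j,\lambda_k].\tag{18}$$
Here $\circ$ is the entrywise product, and square brackets denote divided differences. The Hermite–Genocchi formula gives
$$(S_j)_{ik}=\mathbb E\,\operatorname{sign}(\tau_1\lambda_i+\tau_2\lambda_j+\tau_3\lambda_k),\tag{19}$$
with $\tau$ uniformly distributed on the unit simplex. In particular, these entries lie in $[-1,1]$. Since $\psi$ is continuously differentiable and a generic segment contains finitely many singular matrices, $\psi'$ is Lipschitz. Thus (17) is indeed a lifting.

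*Lower estimate for $\kappa_n$.* Let $\|S\|_\circ$ be the norm of the mapping $\Delta\mapsto\Delta\circ S$ with respect to the spectral norm. If $S_{ik}=\int f_i\tilde f_k\,d\pi$ with $|f_i|,|\tilde f_k|\le1$, then $\|S\|_\circ$ is at most the total variation of the measure $\pi$. Indeed, each integrand acts by left and right multiplication with diagonal contractions.

For fixed $j$ and $\tau$, rank the $2n$ numbers $\tau_1\lambda_i+\tau_2\lambda_j$ and $-\tau_3\lambda_k$. This writes the sign in (19) as $\operatorname{sign}(p_i-q_k)$ with integers $p_i,q_k\in[1,2n]$. The numbers $\operatorname{sign}l$, $|l|\le2n$, are the Fourier coefficients of a trigonometric polynomial whose modulus is
$$\Big|2\sum_{l=1}^{2n}\sin l\omega\Big|=\big|(1-\cos2n\omega)\cot(\omega/2)+\sin2n\omega\big|.$$
The mean of this function over a period is $(2/\pi)\ln n+O(1)$. Averaging over $\tau$, we obtain
$$\|S_j\|_\circ\le(2/\pi)\ln n+O(1).\tag{20}$$

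Next, the part of $S_j$ in the rows with $|\lambda_i|\le|\lambda_j|$ has $\|\cdot\|_\circ$-norm at most 5. To see this, use homogeneity and oddness of $\phi$ to assume $\lambda_j=1$. The third divided difference $\phi[s,\tilde s,1,\lambda]$ vanishes if all nodes are nonnegative. Otherwise it is a difference of two numbers in $[-1,1]$, divided by the spread of the nodes, which is at least 1. Hence $s\mapsto\phi[s,1,\lambda]$ is 2-Lipschitz. The bound now follows from the representation
$$(S_j)_{ik}=\phi[-1,1,\lambda_k]+\int_{-1}^1\mathbf 1_{\{s\le\lambda_i\}}\,\partial_s\phi[s,1,\lambda_k]\,ds,\qquad|\lambda_i|\le1.$$
By symmetry, the same bound holds for the remaining entries in the columns with $|\lambda_k|\le|\lambda_j|$.

Let $\hat x_j$ retain only the entries of $x_j$ with $|\lambda_i|>|\lambda_j|$. Then
$$|x_j^{\mathrm T}(\Delta\circ S_j)x_j|\le\|\Delta\|\big(\|S_j\|_\circ|\hat x_j|^2+10|x_j|^2\big).$$
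Since $X$ is symmetric, $\sum_j|\hat x_j|^2\le\frac12\operatorname{tr}X^2$. For $\mu\in\Omega_\kappa$ we have $M\succeq I$ and $\|\Delta\|\le(\kappa-1)/2$. Thus (18) and (20) yield
$$\tfrac12g''\ge\Big(1-\frac{\kappa-1}{2\pi}(\ln n+C_1)\Big)\operatorname{tr}X^2$$
with an absolute constant $C_1>0$. Therefore $\kappa_n\ge1+2\pi/(\ln n+C_1)$.

*Upper estimate for $\kappa_n$.* Let $n\ge3$ and $r=\lfloor(n-1)/2\rfloor$. For a large parameter $R$, set $\lambda_i=R^{2i}$ and $\lambda_{r+k}=-R^{2k+1}$ for $1\le i,k\le r$, and let all other eigenvalues equal 1. By (19),
$$(S_n)_{i,r+k}\to\operatorname{sign}(i-k-\tfrac12)\quad\text{as }R\to\infty.$$
Take $M=\frac12(\kappa+1)I$, and let the only nonzero entries of $\Delta$ be
$$\Delta_{i,r+k}=\Delta_{r+k,i}=\frac{\kappa-1}{2\pi(i-k-\frac12)}.$$
The numbers $1/(\pi(l-\frac12))$ are the Fourier coefficients of the unimodular function $\mathrm i\exp(\mathrm i\omega/2)$ on $(0,2\pi)$. Hence $\|\Delta\|\le(\kappa-1)/2$, and $\mu=(M+\Delta,M-\Delta)\in\Omega_\kappa$.

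Let $x$ have its first $r$ entries equal to $(2r)^{-1/2}$, its next $r$ entries equal to $-(2r)^{-1/2}$, and the rest zero. Put $X=xe_n^{\mathrm T}+e_nx^{\mathrm T}$, where $e_n$ is the last coordinate vector. Since $\Delta_{nn}=0$, only $j=n$ contributes to the sum in (18). Therefore
$$\lim_{R\to\infty}\tfrac12g''=\kappa+1-\frac{\kappa-1}{2\pi r}\sum_{i,k=1}^r\frac1{|i-k-\frac12|}=2-\frac{\kappa-1}{\pi}\big(\ln n+O(1)\big).$$
For large $n$, this is negative whenever $\kappa>1+2\pi/(\ln n-C_2)$, with an absolute constant $C_2$. The formula for $\kappa_n$ follows.

*Singular iteration matrices.* Let $\kappa_n<\tilde\kappa<\kappa$, and let regularity fail at $\tilde\mu\in\Omega_{\tilde\kappa}$. For this multiplier, the infimum of $g''$ over nonsingular $Y$ and unit $X$ is nonpositive. For $\bar\mu$, the Hessian equals $2I$ everywhere. By linearity in $\mu$, the Hessian corresponding to
$$\bar\mu+\frac{\kappa-1}{\tilde\kappa-1}(\tilde\mu-\bar\mu)\in\Omega_\kappa$$
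has a negative eigenvalue at some nonsingular $Y$.

For some $\mu$ on the segment joining this multiplier to $\bar\mu$, the Hessian at $Y$ is then singular. By homogeneity it is singular at all $tY$, $t>0$. For a lifting of the form (12), this Hessian is the reduced Hessian of (4), which completes the proof. ∎
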